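# How Far Must a Request Be Heard? Regret versus Reach in D2D Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** No-regret policies for device-to-device (D2D) caching send only one-hop messages, yet their updates can relay the effect of a request across the network. We ask what regret is attainable if each cache may depend only on the requests issued within $h$ hops. For $I$ devices of bounded degree, caches of size $C$ and $T$ arbitrary requests, the answer is $\Theta(T/h+\sqrt{CIT})$. A little spare memory changes this sharply: with caches a factor $1+\delta$ larger than the benchmark's, the first term shrinks by a factor $e^{-\Theta(\delta h)}$ and the second becomes at most logarithmic in $T$. One distributed algorithm attains both trade-offs, and its constants grow at most logarithmically with the degree.

## I. Introduction

Devices that serve files to one another can relieve a base station (BS) of much of its load, provided that their caches complement each other. The best content for a device depends on what its neighbors store, which depends in turn on their own neighbors. Cooperation therefore couples devices that are far apart.

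Paschos, Destounis and Iosifidis [1] showed that this cooperation can be learned online. In their policy, DOCP, a requester sends a Lagrange multiplier to each neighbor, which then takes a gradient step. Every message travels one hop. However, each multiplier depends on nearby caches, which were shaped by earlier multipliers, so nothing limits how far a user's activity is felt. Such a limit is desirable, because it keeps requests hidden from distant devices and confines the effect of a flash crowd. We ask: *how far must a request be heard for the network to learn?*

Subsequent work on online caching has not restricted this distance. Gradient policies have regret $O(\sqrt{CIJT})$ when a request has at most $J$ sources [2], lower bounds appear in [3], and mirror descent is studied in [4]. Bounded-radius decisions are classical for *offline* linear programs [5], [6], and fractional matching was recently approximated within $1-\epsilon$ using a radius linear in $1/\epsilon$ [7]. Those algorithms are given the demand in advance. The closest online result [8] limits each agent to a neighborhood, but it assumes strongly convex costs and predictions, and we have neither. Temporal feedback graphs [9] also hide part of the past, but each of their decisions is made from a single view. Here, several devices with different views jointly serve each request.

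One could cap the reach of DOCP by allowing only about $h$ batched updates, but the usual subgradient analysis then gives an excess cost of order $1/\sqrt h$ per request. We instead give each device a stack of virtual caches, each of which hears only from lower layers of other devices. Information then spreads with the layer index, and no longer with time.

Our contributions are as follows. *(i)* We design a policy of reach $h$ with regret
$$O\Big(\frac{T\log J}{h\log\log J}+\sqrt{CIT\log J}\Big)$$
under arbitrary requests and link costs. *(ii)* We show that a fraction $\delta$ of spare memory makes the first term decay exponentially in $\delta h$ and makes the second logarithmic in $T$. *(iii)* We prove lower bounds that hold even when the topology is known. For bounded degree they match the regret in (i) and the decay rate in (ii). For growing degree they show that a factor $\sqrt{\log J}$ in the first term is unavoidable; we do not determine the exact dependence on $J$.

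## II. System Model

We use the model of [1], and add the notions of reach and spare memory.

**Network.** There are $I$ devices joined by undirected links, and a BS indexed by $0$. The set $\mathcal J(i)$ of sources of device $i$ consists of $i$, its neighbors and the BS. We assume $|\mathcal J(i)|\le J$, so $J\ge2$. The unit delivery costs satisfy $0=c_{ii}\le c_{ij}<c_{i0}\le c^*$ for every link $(i,j)$. Hops are counted along D2D links only.

**Requests.** The catalog has $N$ unit-size files. In slot $t=1,\dots,T$, device $i_t$ asks for file $n_t$. The sequence is arbitrary.

**Caching.** Files are MDS-coded, so any chunks adding up to one unit recover a file. Before slot $t$, device $j$ chooses the amount $y_t^{j,n}$ of each file to store. Given nominal capacities $0\le C_j\le C$, a policy with *spare memory* $\delta\in[0,1]$ chooses $y_t$ in
$$\mathcal Y_\delta=\Big\{y\in[0,1]^{I\times N}\ \Big|\ \sum_n y^{j,n}\le(1+\delta)C_j\ \ \forall j\Big\}.$$
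The setting of [1] is $\delta=0$.

**Definition 1 (Reach).** A policy has *reach* $h\ge1$ if each $y_t^j$ is determined by $t$, $T$, the network, a shared random seed, and the time-stamped requests issued before slot $t$ within $h$ hops of $j$.

**Routing.** The requester takes an amount $z^j\ge0$ from each source, where $\sum_jz^j=1$ and $z^j\le y_t^{j,n_t}$ for $j\ne0$.

## III. Problem Formulation

Let $f_t(y)$ be the minimum of $\sum_jc_{i_tj}z^j$ over the routings that $y$ permits. This cost is a mixture of simple coverage costs. Write $\phi(s)=(1-s)^+$, and for $0\le\theta<c_{i_t0}$ let
$$S_t(\theta)=\{j\in\mathcal J(i_t):c_{i_tj}\le\theta\}.$$
This set contains $i_t$ and excludes the BS.

**Lemma 1.** *For every $y$,*
$$f_t(y)=\int_0^{c_{i_t0}}\phi\Big(\sum_{j\in S_t(\theta)}y^{j,n_t}\Big)\,d\theta .$$

*Proof:* A routing $z$ costs $\int_0^{c_{i_t0}}\big(1-\sum_{j\in S_t(\theta)}z^j\big)d\theta$. Its integrand is at least the one in the statement. Using the sources in order of increasing cost gives equality for all $\theta$ at once. ∎

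The regret of a policy is
$$R_T=\sup\ \mathbb E\Big[\sum_{t=1}^Tf_t(y_t)-\min_{y\in\mathcal Y_0}\sum_{t=1}^Tf_t(y)\Big],$$
where the supremum is over request processes. We denote the minimizer by $y^*$. It is chosen with knowledge of all requests in the network, and it has no spare memory.

## IV. Layered D2D Caching Algorithm

Each device keeps $K$ virtual caches, called *layers*, and fills its real cache according to their average. After a request, each layer of each neighbor receives a price, which plays the role of the DOCP multiplier.

Stacking online learners is borrowed from online boosting [10]. Our price recursion resembles Bregman ADMM [11], and its choice of growth rate echoes [12]. The price doubling adapts the reward doubling of [13]. Spare memory is resource augmentation in the sense of [14].

### A. Finding the Prices

Fix a nonempty set $S$ of at most $J$ devices. Let $x_k\in\mathbb R_+^S$ list their stocks of the requested file in layer $k$, and let $|x|$ denote the sum of the entries of $x$. To bound the reach, we require that

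> (P) the price $b_k^j$ depends only on $x_k^j$ and on $x_1,\dots,x_{k-1}$.

Define
$$\lambda=\sqrt{\ln J},\qquad \eta=\ln(1+\lambda),\qquad \kappa=\frac{\ln J}{\eta}+\frac\lambda2 .$$
Then $\kappa\ge3\lambda/2>1$, and $\kappa=O(\log J/\log\log J)$ as $J$ grows.

The *basic rule* starts from $\alpha_1=0$ and the uniform distribution $p_1$ on $S$. For $k=1,2,\dots$ it sets
$$b_k^j=\Big[\alpha_k+\frac1\eta\ln\frac{p_k^j}{x_k^j}\Big]_0^1,\qquad z_k^j=p_k^j\,e^{\eta(\alpha_k-b_k^j)},\qquad s_k=|z_k|,$$
$$p_{k+1}=\frac{z_k}{s_k},\qquad \alpha_{k+1}=\min\Big\{1,\ \alpha_k+\frac{1-s_k}{\lambda}\Big\}.$$
Here $[\cdot]_0^1$ clips to $[0,1]$, and $b_k^j=1$ if $x_k^j=0$. Intuitively, $p_k$ is a tentative split of the request among the devices, and $\alpha_k$ rises while the request is under-served.

**Lemma 2.** *For any inputs, any $m\ge1$ and any $j\in S$, the basic rule satisfies*
$$\sum_{k\le m}\langle b_k,x_k\rangle\le m,\tag{1}$$
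$$\sum_{k\le m}\big(b_k^j-\langle b_k,x_k\rangle\big)\ge\Big(\sum_{k\le m}(1-|x_k|)\Big)^+-\kappa.\tag{2}$$

*Proof:* Consider any $l\in S$. If its price is not clipped, then $z_k^l=x_k^l$. Clipping at $0$ gives $z_k^l<x_k^l$, and clipping at $1$ gives $z_k^l>x_k^l$. Hence
$$\langle b_k,x_k\rangle\le s_k,\qquad \langle b_k,z_k-x_k\rangle=\sum_l(z_k^l-x_k^l)^+.\tag{3}$$

If $\alpha_k\in[0,1]$, convexity gives $0<s_k\le e^{\eta\alpha_k}\le1+\lambda\alpha_k$. Thus $\alpha_{k+1}\in[0,1]$, and by induction this holds for all $k$. Summing $s_k\le1-\lambda(\alpha_{k+1}-\alpha_k)$ and using (3) proves (1).

For (2), fix $a\in\{0,1\}$. By (3),
$$\langle b_k,x_k\rangle\le\langle b_k,z_k\rangle-a(s_k-|x_k|).$$
We have $b_k^l=\alpha_k-\eta^{-1}\ln(z_k^l/p_k^l)$ for every $l$. This identity and the log-sum inequality give
$$b_k^j=\alpha_k-\frac{\ln s_k}\eta-\frac1\eta\ln\frac{p_{k+1}^j}{p_k^j},\qquad \langle b_k,z_k\rangle\le\alpha_ks_k-\frac{s_k\ln s_k}\eta .$$
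Combining the last three relations,
$$b_k^j-\langle b_k,x_k\rangle-a(1-|x_k|)\ \ge\ (\alpha_k-a)(1-s_k)+\frac{(s_k-1)\ln s_k}\eta-\frac1\eta\ln\frac{p_{k+1}^j}{p_k^j}.\tag{4}$$

The function $\ln s/(s-1)$ is decreasing and $s_k\le1+\lambda$. The middle term on the right of (4) is therefore at least $(1-s_k)^2/\lambda$. Since truncation at $1$ does not increase the distance to $a$, we also have
$$(\alpha_k-a)(1-s_k)+\frac{(1-s_k)^2}{2\lambda}\ge\frac\lambda2\big[(\alpha_{k+1}-a)^2-(\alpha_k-a)^2\big].$$
So the right side of (4), summed over $k\le m$, is at least
$$-\frac\lambda2-\frac1\eta\ln\frac{p^j_{m+1}}{p^j_1}\ge-\kappa.$$
Taking the better value of $a$ proves (2). ∎

The error $\kappa$ does not grow with the number of layers, which is the source of the rate $1/h$. To exploit spare memory, we start with very small prices and raise them only after a shortage has built up.

The *doubling rule*, with an integer parameter $M\ge0$, divides the layers into consecutive epochs $e=0,\dots,M$. Each epoch restarts the basic rule and outputs its prices multiplied by $P_e=2^{e-M}$. The *shortage* $\Delta_e$ of an epoch is the sum of $1-|x_k|$ over its layers. An epoch $e<M$ ends as soon as $\Delta_e\ge2\kappa$, and epoch $M$ never ends. The rule satisfies (P), and for $M=0$ it is the basic rule.

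**Lemma 3 (Prices).** *Let $\bar x=\frac1K\sum_{k\le K}x_k$, and let $\tau\ge1$ satisfy $3\kappa M\tau\le(\tau-1)K$. The prices of the doubling rule satisfy*
$$\sum_{k\le K}\langle b_k,x_k\rangle\le K\min\{1,|\bar x|\},\tag{5}$$
*and, for every $u\in\mathbb R_+^S$,*
$$K\big[\phi(\tau|\bar x|)-\phi(|u|)\big]\le\tau\kappa2^{-M}+\sum_{k\le K}\langle b_k,\tau u-x_k\rangle.\tag{6}$$

*Proof:* Applying (1) in each epoch bounds the left side of (5) by $K$. Since $b_k^j\le1$, it is also at most $K|\bar x|$.

Let $E$ be the epoch of layer $K$, and let $G_j=\sum_{k\le K}(b_k^j-\langle b_k,x_k\rangle)$. Apply (2) in each epoch. Since $\sum_{e<E}P_e=P_E-P_0$,
$$G_j\ge\sum_{e<E}\kappa P_e+P_E(\Delta_E^+-\kappa)=P_E\Delta_E^+-\kappa2^{-M}.$$
Every epoch $e<M$ has $\Delta_e\le2\kappa+1\le3\kappa$. The total shortage $K(1-|\bar x|)$ is thus at most $3\kappa M$ if $E<M$, and at most $3\kappa M+\Delta_M$ if $E=M$. In both cases,
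$$G_j+\kappa2^{-M}\ge\big(K(1-|\bar x|)-3\kappa M\big)^+.\tag{7}$$

If $|u|>1$, replacing $u$ by $u/|u|$ preserves the left side of (6) and does not increase the right side. On $\{u\ge0:|u|\le1\}$ both sides are affine in $u$, so it suffices to check the vertices.

At $u=0$ the left side is $-K\min\{1,\tau|\bar x|\}$, and (6) follows from (5). At the $j$th unit vector, (7) shows that the right side is at least
$$\tau(G_j+\kappa2^{-M})\ge\big(\tau K-3\kappa M\tau-\tau K|\bar x|\big)^+\ge K\phi(\tau|\bar x|).\qquad∎$$

### B. Algorithm Design

Layer $k$ of device $j$ is a vector $w_k^j$ in
$$\mathcal W_j=\{w\in\mathbb R_+^N:|w|\le\tau^2C_j\}.$$
It is updated by mirror descent with step $\gamma\in(0,1]$. We use the shifted entropy of [15], whose divergence, for a shift $\zeta>0$, is
$$D(u,w)=\sum_n\Big[(u_n+\zeta)\ln\frac{u_n+\zeta}{w_n+\zeta}-u_n+w_n\Big].$$

> **Algorithm 1: Layered Online Caching Policy (LOCP)**
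>
> **Input:** $K,M,\tau,\gamma,\zeta$. All layers start at zero. In each slot $t$:
>
> 1. Device $j$ stores $y_t^{j,n}=\min\{1,\frac\tau K\sum_kw_k^{j,n}\}$ of each file $n$.
> 2. Request $(i_t,n_t)$ arrives and is routed optimally.
> 3. Each device $j\in\mathcal J(i_t)\setminus\{0\}$ sends $x_{t,k}^j=w_k^{j,n_t}$, for $k\le K$, to $i_t$.
> 4. Device $i_t$ runs the doubling rule on each distinct set $S_t(\theta)$. This gives prices $b_k^j(\theta)$, taken to be zero for $j\notin S_t(\theta)$. It replies with
> $$\beta_{t,k}^j=\frac1{c^*}\int_0^{c_{i_t0}}b_k^j(\theta)\,d\theta\ \in[0,1].$$
> 5. For each $k$, each such device $j$ sets $w_k^{j,n_t}\leftarrow(x_{t,k}^j+\zeta)e^{\gamma\beta_{t,k}^j}-\zeta$. It then replaces $w_k^j$ by $\arg\min_{w\in\mathcal W_j}D(w,w_k^j)$.

Device $j$ stores at most $\tau^3C_j$ units of content, since the layers themselves are only counters. A request triggers one exchange of $K$ numbers in each direction with each neighbor. As in [1], cache updates are not charged.

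**Lemma 4.** *LOCP has reach $2K-1$.*

*Proof:* We show by induction that the trajectory of $w_k^j$ is determined by the requests within $2k-1$ hops of $j$. This layer changes only when $j$ or a neighbor makes a request. By (P), the change depends only on that request, on $w_k^j$, and on layers below $k$ at devices within two hops of $j$. For $k=1$ there are no such layers. For $k>1$ they are determined by the requests within $(2k-3)+2$ hops of $j$. ∎

### C. Performance Guarantees

**Theorem 1 (Regret of LOCP).** *Let $K=\lceil h/2\rceil$, so that LOCP has reach $h$.*

*(a) Take $\tau=1$, $M=0$, $\zeta=1/J$ and $\gamma=\min\{1,\sqrt{CI\ln(1+J)/(2T)}\}$. Then LOCP uses no spare memory, and*
$$\frac{R_T}{c^*}\le\frac{2\kappa T}h+\sqrt{8CIT\ln(1+J)}.$$

*(b) For $0<\delta\le1$, take $\gamma=\delta/4$, $\tau=1+\gamma$, $M=\lfloor\delta K/(15\kappa)\rfloor$ and $\zeta=1/(JT)$. Then LOCP uses spare memory $\delta$, and*
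$$\frac{R_T}{c^*}\le\frac{5\kappa T}h\,2^{-\delta h/(30\kappa)}+\frac{5CI\ln(3JT)}\delta+1.$$

*Proof:* Fix a request sequence. In (b) we have $\tau^3\le1+\delta$ and $\tau\le5/4$, so $3\kappa M\tau\le\delta K/4=(\tau-1)K$. In both cases, therefore, the caches are feasible and Lemma 3 applies. Set $\beta^j_{t,k}=0$ for $j\notin\mathcal J(i_t)$.

The truncation in step 1 does not change any value of $\phi$. Integrate (5) and (6) over $\theta$, with $u^j=y^{*j,n_t}$. By Lemma 1,
$$\sum_{k,j}\beta_{t,k}^jx_{t,k}^j\le K,\tag{8}$$
$$\frac{f_t(y_t)-f_t(y^*)}{c^*}\le\frac{\tau\kappa2^{-M}}K+\frac1K\sum_{k,j}\beta_{t,k}^j\big(\tau y^{*j,n_t}-x_{t,k}^j\big).\tag{9}$$

Now fix a device $j$ and a layer $k$, drop these indices, and let $v=\tau^2y^{*j}\in\mathcal W_j$. The multiplicative update in step 5 changes $D(v,w)$ by
$$(x_t+\zeta)(e^{\gamma\beta_t}-1)-\gamma\beta_t(v_{n_t}+\zeta)\le\gamma\beta_t(x_t-v_{n_t})+\gamma^2\beta_t(x_t+\zeta).$$
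Here we used $\beta_t\le1$ and $e^s\le1+s+s^2$ on $[0,1]$. The Bregman projection does not increase $D(v,w)$. Moreover, $D\ge0$ and $D(v,0)\le\sum_nv_n\ln(1+v_n/\zeta)$. Summing over $t$,
$$\sum_t\beta_t(v_{n_t}-x_t)\le\frac{\tau^2C}\gamma\ln\Big(1+\frac{\tau^2}\zeta\Big)+\gamma\sum_t\beta_t(x_t+\zeta).\tag{10}$$

For (a), sum (9) over $t$ and apply (10) to every layer of every device. By (8) and $\zeta\sum_j\beta^j_{t,k}\le1$,
$$\frac{R_T}{c^*}\le\frac{\kappa T}K+\frac{CI\ln(1+J)}\gamma+2\gamma T.$$
This is at most the stated bound when $\gamma<1$. When $\gamma=1$, the stated bound exceeds $T$ and holds trivially.

For (b), move $\gamma\sum_t\beta_tx_t$ to the left of (10) and divide by $\tau=1+\gamma$. This gives
$$\sum_t\beta_t(\tau y^{*j,n_t}-x_t)\le\frac{5C}\delta\ln(3JT)+\zeta\sum_t\beta_t .$$
Summed over the devices, the last term is at most $\zeta JT=1$. Substituting in (9), and using $2^{-M}\le2\cdot2^{-\delta h/(30\kappa)}$, completes the proof. ∎

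With spare memory, a reach of $O(\kappa\,\delta^{-1}\log T)$ thus gives logarithmic regret, whatever the diameter of the network.

### D. Dynamic Network Costs

Inequalities (8) and (9) concern a single slot. Theorem 1 therefore remains valid when links and costs change arbitrarily, provided that the bounds $J$ and $c^*$ hold in each slot. The induction of Lemma 4 then shows that a request can affect a cache only through a time-ordered chain of at most $2K-1$ contacts.

## V. Lower Bounds

The next two theorems use bipartite networks of *users*, with $C_i=0$, and *helpers*, with $C_j=1$. Helpers make no requests, and each user requests only its own private file. D2D links are free, and the BS costs $c^*$. If the neighbors of a user hold a total amount $s$ of its file, which we call its *stock*, its request costs $c^*\phi(s)$.

In each slot, the requester is drawn independently and uniformly from a set of *active* users. The policy knows the network but is not told this set.

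**Theorem 2.** *For integers $h\ge1$ and $1\le d\le16h^2$, there is a network with $J=2^d+2$ on which every policy of reach $h$ without spare memory has, for all $T$,*
$$R_T\ge c^*T\,\frac{\sqrt d}{72h}.$$

*Proof:* Let $L=4h$. Index the helpers by $\{1,\dots,L\}^d$ and the users by $\{0,\dots,L\}^d$. Link helper $v$ to the users $v-\omega$, for $\omega\in\{0,1\}^d$. Draw $\sigma\in\{0,1\}^d$ uniformly, and activate the $L^d$ users of the form $v-\sigma$. The benchmark pays nothing, since helper $v$ can serve user $v-\sigma$.

Fix a slot. The amounts that helper $v$ stores for its neighbors $v-\omega$ sum to at most one. Add the missing mass at $\omega=0$ to obtain a distribution $\pi_v$. Draw $v$ uniformly, draw $\omega\sim\pi_v$, and let $Z$ be the Hamming distance between $\omega$ and $\sigma$.

Suppose $h<v_a\le3h$ for a coordinate $a$. Every user within $h$ hops of $v$ then has its $a$th coordinate in $[1,L-1]$, so its activity does not depend on $\sigma_a$. Given $v$, the requests seen by $v$, and hence $\omega$, are independent of $\sigma_a$. The condition on $v_a$ has probability $1/2$, so $\mathbb EZ\ge d/4$.

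Define the height
$$H(v)=\sum_{a=1}^d(2\sigma_a-1)\Big(v_a-\frac{L+1}2\Big).$$
Then $H(v-\omega+\sigma)=H(v)+Z$. Let $W=L\sqrt d$, and note that $Z\le d\le W$. Since $\mathbb EH(v)^2\le W^2/12$, we have $\Pr(|H(v)|>W)\le1/12$. Consequently,
$$\mathbb E\big[Z\,\mathbf 1\{|H(v)|\le W\}\big]\ge\frac d4-\frac d{12}=\frac d6.\tag{11}$$

Let $g$ equal $1$ on $(-\infty,-W]$, equal $0$ on $[2W,\infty)$, and be linear in between. An active user $v'-\sigma$ with stock $s$ has $\phi(s)\ge g(H(v'))(1-s)$. Average this inequality over the active users, and group the stocks by the helper that holds them. Subtracting also the nonnegative terms of inactive users only lowers the result, so
$$\frac{\mathbb Ef_t(y_t)}{c^*}\ge\mathbb E\big[g(H(v))-g(H(v)+Z)\big].$$
The bracket is nonnegative, and it equals $Z/(3W)$ when $|H(v)|\le W$. By (11), its expectation is at least $d/(18W)=\sqrt d/(72h)$. ∎

In particular, no fixed reach gives sublinear regret on all paths, which are the case $d=1$. The unlimited relaying in DOCP is therefore essential to its guarantee.

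For spare memory, we use the standard fact that a tree and a graph of high girth look alike locally; cf. [16].

**Theorem 3.** *For $h\ge1$ and $0<\delta\le1/6$, there is a network with $J=5$ on which every policy of reach $h$ with spare memory $\delta$ has, for all $T$,*
$$R_T\ge c^*T\,\frac{2^{-6\delta h}}{70h}.$$

*Proof:* Let $L=\min\{h,\lfloor1/(6\delta)\rfloor\}$ and $q=\lceil h/(2L)\rceil$. Since $h/L\le1+12\delta h$, we have $q\le3/2+6\delta h$.

Take a 3-regular graph of girth greater than $2q+2$ [17], and let $m$ be its number of edges. Make its vertices helpers. Replace each edge by a path of $2L$ links whose interior alternates between $L$ users and $L-1$ helpers. The network has $Lm$ users and $(L-1/3)m$ helpers.

For each original edge $e$, *scenario $e$* activates the users on all edges within distance $q$ of $e$ in the line graph. These $2^{q+2}-3$ edges form a tree. Rooting it at a helper, and serving each user from its child, shows that the benchmark pays nothing.

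Consider a helper $j$ on $e$, endpoints included. In scenario $e$, every user within $h\le2Lq$ hops of $j$ is active. All scenarios have equally many active users. Hence the expected time-averaged cache $\bar y^j$ is the same in every scenario whose edge contains $j$.

Let $\bar s_i$ be the stock of user $i$ under $\bar y$. The capacity constraints give
$$\sum_i(1-\bar s_i)\ge Lm-(1+\delta)\Big(L-\frac13\Big)m\ge m\Big(\frac13-\delta L\Big)\ge\frac m6 .$$
So the users on some edge $e$ contribute at least $1/6$ to this sum. In scenario $e$, their expected time-averaged stocks are exactly $\bar s_i$. Each of them is the requester with probability at least $1/(2^{q+2}L)$, independently of the current caches. Since $\phi(s)\ge1-s$,
$$\frac{R_T}{c^*T}\ge\frac{2^{-q}}{24L}\ge\frac{2^{-6\delta h}}{70h}.\qquad∎$$

**Corollary 1.** *Fix $J\ge5$. The constants below depend only on $J$.*

*(a) Let $C\ge1$ be an integer, $I>8h$, $N\ge\max\{2C,4h+1\}$ and $T\ge CI$. Over all networks with these parameters, the best worst-case regret at reach $h$ without spare memory is*
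$$\Theta\Big(c^*\Big(\frac Th+\sqrt{CIT}\Big)\Big).$$

*(b) Let $0<\delta\le1/6$ and $0<\epsilon\le1$. With spare memory $\delta$, the least reach that allows $\limsup_TR_T/T\le\epsilon c^*$ on every network is*
$$\Theta\Big(\frac1\delta\ln\Big(1+\frac\delta\epsilon\Big)\Big).$$

*Proof:* (a) Theorem 1(a) is the upper bound. Theorem 2 with $d=1$ gives the term $T/h$ on a path of $8h+1$ devices, to which we add idle devices.

The other term follows from a standard argument; cf. [3]. Take $I$ isolated devices with capacity $C$ and BS cost $c^*$. Draw each request uniformly over the devices and $2C$ files. Every policy pays at least $c^*T/2$ in expectation.

Pair the files at each device, and let $X$ be the difference between the request counts in one pair. Caching the more popular file of every pair has expected cost $c^*(T-CI\,\mathbb E|X|)/2$. With $\mu=T/(CI)\ge1$, we have $\mathbb EX^2=\mu$ and $\mathbb EX^4\le4\mu^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt\mu/2$, so $R_T\ge c^*\sqrt{CIT}/4$.

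(b) Let $\nu=\ln(1+\delta/\epsilon)$, so that $\delta/\epsilon\le\nu e^\nu$. For $h\ge45\kappa\nu/\delta$, the linear term of Theorem 1(b) is at most $T\delta/(\nu e^\nu)\le\epsilon T$. Conversely, Theorem 3 forces
$$\frac\delta\epsilon\le70\,\delta h\,2^{6\delta h}\le e^{75\delta h}-1,$$
and hence $h\ge\nu/(75\delta)$. ∎

Part (a) says that the optimal order $\sqrt{CIT}$ is attained exactly when the reach is at least of order $\sqrt{T/(CI)}$. Its proof also shows that the regret bound printed in [1] needs the factor $\sqrt I$ that appears in [2].

## VI. Conclusions

In networks of bounded degree, a long-run excess cost of $\epsilon$ per request requires news of each request to travel $\Theta(1/\epsilon)$ hops. With a fixed fraction of spare memory, $\Theta(\log(1/\epsilon))$ hops are necessary and sufficient. LOCP meets both limits under arbitrary requests, using only one-hop messages. The main remaining question concerns the degree: the coefficient of $T/h$ lies between $\Omega(\sqrt{\log J})$ and $O(\log J/\log\log J)$ once $h\ge\sqrt{\log J}$, and we do not know whether the factor $\kappa$ in the exponent of Theorem 1(b) is needed.
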